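# The Exact Complexity of NPGA: Optimal Communication Without Nesterov Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested primal-dual gradient algorithm (NPGA) of Li and Su is a family of methods for decentralized constraint-coupled optimization, indexed by three network matrices. We determine the best rate that this family can reach. Let $\kappa_f$, $\kappa_A$ and $\kappa_W$ be the condition numbers of the costs, the coupling and the network. The known bounds for NPGA can be as large as $\kappa_A(\kappa_f+\kappa_W)$. We show that, for equality constraints, the best version with one-hop network matrices needs $\Theta(\kappa_f+\kappa_W+\sqrt{\kappa_f\kappa_A\kappa_W})$ communication rounds per digit of accuracy. The best version with polynomial network matrices needs $\Theta(\kappa_f+\sqrt{\kappa_f\kappa_A\kappa_W})$. Hence NPGA meets the communication lower bound for all first-order methods whenever $\kappa_f\le\kappa_A\kappa_W$. With one extra scalar parameter, the upper bounds extend to every convex coupling function, and they require only quadratic growth of the centralized dual function. In the optimal range, this removes a logarithmic factor from the best known accelerated bound.

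**Index Terms.** Constraint-coupled optimization, primal-dual methods, communication complexity, lower bounds.

## I. Introduction

Suppose that $n$ agents, linked by a connected undirected graph, wish to solve

$$\min_{x_i\in\mathbb R^{d_i}}\ \sum_{i=1}^n\big(f_i(x_i)+g_i(x_i)\big)+h\Big(\sum_{i=1}^nA_ix_i\Big).\tag{P1}$$

Only agent $i$ knows $f_i$, $g_i$ and $A_i\in\mathbb R^{p\times d_i}$, and every agent knows $h$. Each $f_i$ is $\mu$-strongly convex and $l$-smooth, while $g_i$ and $h$ are convex and may be nonsmooth. Let $A=[A_1,\dots,A_n]$ and $\sigma=\max_i\|A_i\|>0$. Let $L$ be the graph Laplacian, scaled so that its largest eigenvalue is $1$. Writing $\underline\eta$ for the smallest nonzero eigenvalue, we define

$$\kappa_f=\frac l\mu,\qquad \kappa_A=\frac{n\sigma^2}{\underline\eta(AA^\top)},\qquad \kappa_W=\frac1{\underline\eta(L)}.$$

All complexities below omit the factor $\log(1/\epsilon)$.

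Li and Su [1] introduced NPGA for (P1). Its three network matrices generate both Combine-then-Adapt (CTA) and Adapt-then-Combine (ATC) methods, including the dual consensus proximal algorithm [2]. They proved linear convergence when $g_i=0$ and $A$ has full row rank, and when $h$ is smooth. They also proposed the choice of the matrices as a way to design faster methods. This suggests two questions.

(i) What is the best rate that the design of the network matrices and step-sizes can achieve?

(ii) Is this rate better for ATC versions than for CTA versions?

On the first question, later work obtained faster rates by turning to other algorithms.

(i) For $g_i=0$ and equality constraints, Yarmoshik et al. [3] proved that first-order methods need $\Omega(\sqrt{\kappa_f\kappa_A\kappa_W})$ rounds. They matched this bound using Nesterov momentum and two nested Chebyshev loops. The extensions [4], [5] also concern affine constraints.

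(ii) For general $h$, the best bound we know is that of MiD2A [6]. It applies momentum to a second dual problem and solves a saddle-point subproblem at each step. Its bound has the square-root form, multiplied by a logarithm of the problem parameters.

(iii) The centralized counterpart of NPGA [7]–[9] has a square-root rate when $h$ is smooth; see [10, Sec. 1.1], which also develops a momentum method for nonsmooth $h$. Under an error bound alone, the usual analysis loses the square of the error-bound constant [11, Prop. 7], and restarts are used to avoid this loss [11], [12].

On the second question, [1] proves better bounds for some ATC versions. We know of no lower bound that would make a comparison of the two types possible.

Our contributions are as follows; see also Table I.

(i) For every convex $h$, the problem and network condition numbers enter the complexity of NPGA as a sum, even if no single $A_i$ has full row rank. Both hypotheses of [1] can be replaced by quadratic growth of the dual function.

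(ii) With a dual step-size beyond the range of [1], NPGA has a square-root rate. For equality constraints the algorithm is unchanged, and both CTA and ATC versions are covered. For other $h$ we add one scalar parameter. As far as we know, this gives the first bound of optimal order for general $h$ without an extra logarithm.

(iii) We prove a matching lower bound for all polynomial network matrices of any given degree and all step-sizes. A CTA version attains it, so ATC gains at most a constant factor in the worst case.

**Table I.** Communication rounds when $g_i=0$ and $A$ has full row rank. A star indicates that the extra parameter is used unless $h$ encodes an equality constraint.

| Method | $h$ | Order of the bound |
|---|---|---|
| NPGA, [1, Thms. 1 and 2] | any | can reach $\kappa_A(\kappa_f+\kappa_W)$; see Remark 4 |
| Yarmoshik et al. [3] | equality | $\sqrt{\kappa_f\kappa_A\kappa_W}$ |
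| MiD2A [6], with its variant of $\kappa_A$ | any | $\sqrt{\kappa_f\kappa_A\kappa_W}$ times a logarithm |
| NPGA, Corollary 1 | any | $\kappa_f\kappa_A+\kappa_W$ |
| One-hop matrices, Corollary 2(i) | any* | $\kappa_f+\kappa_W+\sqrt{\kappa_f\kappa_A\kappa_W}$, tight |
| Polynomial matrices, Corollary 2(ii) | any* | $\kappa_f+\sqrt{\kappa_f\kappa_A\kappa_W}$, tight |
| Proximal local steps, Corollary 2(iii) | any* | $\sqrt{\kappa_f\kappa_A\kappa_W}$ |

The proof studies the increments of the iterates. Monotonicity of increments is a standard tool for splitting methods [13]. Combining it with the value of the Lagrangian is a discrete form of the mixed-potential argument of Brayton and Moser [14]. The last step is a summation argument in the manner of Datko [15].

## II. Preliminaries

*Notations:* The vectors $x$, $\lambda$, $y$ stack the agents' variables. We write $f(x)=\sum_if_i(x_i)$, $g(x)=\sum_ig_i(x_i)$, $F=f+g$ and $\mathbf A=\operatorname{diag}(A_1,\dots,A_n)$. An $n\times n$ matrix acts on $\mathbb R^{np}$ through its Kronecker product with $I_p$. Let $J=\frac1n\mathbf 1\mathbf 1^\top$, $\lambda_\perp=(I-J)\lambda$ and $\|\lambda\|_C^2=\langle\lambda,C\lambda\rangle$. Matrix inequalities are in the semidefinite order. A star on a function denotes its conjugate.

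**Lemma 1** ([16]).

(i) If $f$ is convex and $M$-smooth, then $\|\nabla f(x)-\nabla f(x')\|^2\le M\langle\nabla f(x)-\nabla f(x'),x-x'\rangle$. If also $M\le2$, the map $x\mapsto x-\nabla f(x)$ is nonexpansive.

(ii) If $F$ is closed, proper and $m$-strongly convex, then $\partial F$ is $m$-strongly monotone and $F^*$ is $\frac1m$-smooth. Moreover, $\omega\in\partial F(x)$ if and only if $x=\nabla F^*(\omega)$.

The next lemma uses the fact that $h$ is the same at every agent.

**Lemma 2.** Let $\psi(\lambda)=\sum_i\psi_0(\lambda_i)$ with $\psi_0$ convex, and let $s\in\partial\psi(\lambda)$ and $\tau>0$. Then

$$\psi(J\lambda)\le\psi(\lambda),\qquad \|\lambda_\perp\|\le\|(\lambda+\tau s)_\perp\|,\qquad 4\tau\langle\lambda_\perp,s_\perp\rangle\le\|(\lambda+\tau s)_\perp\|^2 .$$

*Proof.* The first claim is Jensen's inequality. The second follows from $\langle\lambda_\perp,s_\perp\rangle=\frac1{2n}\sum_{i,j}\langle\lambda_i-\lambda_j,s_i-s_j\rangle\ge0$. The third is $4\langle a,b\rangle\le\|a+b\|^2$. ∎

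## III. Algorithm Design

The dual of (P1) is to minimize $Q(\bar\lambda)=F^*(-A^\top\bar\lambda)+h^*(\bar\lambda)$ over $\bar\lambda\in\mathbb R^p$. The following assumptions are in force throughout.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $l$-smooth, with $\mu>0$. The functions $g_i$ and $h$ are closed, proper and convex.

**Assumption 2.** The set $\Lambda^*$ of minimizers of $Q$ is nonempty, and for some $\kappa\ge1$,

$$Q(\bar\lambda)-\min Q\ \ge\ \frac{n\sigma^2}{2\mu\kappa}\operatorname{dist}^2(\bar\lambda,\Lambda^*)\qquad\text{for all }\bar\lambda .$$

For $\bar\lambda^*\in\Lambda^*$, the point $x^*=\nabla F^*(-A^\top\bar\lambda^*)$ satisfies

$$-A^\top\bar\lambda^*\in\partial F(x^*),\qquad Ax^*\in\partial h^*(\bar\lambda^*).\tag{1}$$

It is therefore the unique solution of (P1).

**Remark 1.** Assumption 2 does not involve the network. Given a dual solution, it holds in each of the following cases, of which the first two are those of [1].

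- If $g=0$ and $A$ has full row rank, then $Q$ is $\underline\eta(AA^\top)/l$-strongly convex, so $\kappa=\kappa_f\kappa_A$.
- If $h$ is $l_h$-smooth, then $Q$ is $1/l_h$-strongly convex, so $\kappa=\max\{1,nl_h\sigma^2/\mu\}$.
- If $g=0$ and $h$ is the indicator of a point, then $\kappa=\kappa_f\kappa_A$ for $A$ of any rank. Indeed, $Q$ is constant along $\operatorname{Null}(A^\top)$ and strongly convex on its orthogonal complement.

Let $B$, $C$, $D$ be symmetric network matrices and $\psi(\lambda)=\frac\beta n\sum_ih^*(\lambda_i)$. For $\alpha,\beta,\gamma>0$, $\theta\ge0$ and $\tau\in(0,1]$, consider

$$\begin{aligned}
x^{k+1}&=\operatorname{prox}_{\alpha g}\big(x^k-\alpha\nabla f(x^k)-\alpha\mathbf A^\top\lambda^k\big),\\
v^{k+1}&=(I-C)\lambda^k-By^k+\beta\mathbf A\big((1+\theta)x^{k+1}-\theta x^k\big),\\
\lambda^{k+1}&=\operatorname{prox}_\psi(Dv^{k+1}),\qquad s^{k+1}=Dv^{k+1}-\lambda^{k+1},\\
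y^{k+1}&=y^k+\gamma B\big(v^{k+1}-(1-\tau)s^{k+1}\big).
\end{aligned}\tag{2}$$

For $\tau=1$ this is NPGA. The CTA versions are those with $D=I$.

**Remark 2.** If $h$ is the indicator of a point $b$, then $s^k=\frac\beta n\mathbf 1\otimes b$. Since $B\mathbf 1=0$ in all versions, (2) is then NPGA for every $\tau$. For other $h$ and $D=I$, the update of $y$ uses $\lambda+\tau s$. This interpolates between the rule of [1], [2], [17] at $\tau=1$ and the usual multiplier update of methods such as [18] at $\tau=0$. A small $\tau$ will allow a large $\beta$, while a positive $\tau$ damps $y$.

To compare designs, we must specify which matrices are available at a given communication cost.

**Definition 1.** A *version of degree $R$* has $\gamma\le1$, $\operatorname{Null}(B)=\operatorname{Span}(\mathbf 1)$ and $(B^2,C,D)=(P_B(L),P_C(L),P_D(L))$. The three polynomials have maximum degree $R$ and satisfy

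$$P_B(0)=P_C(0)=0,\quad P_D(0)=1,\qquad 0\le P_B,P_C\le1,\quad |P_D|\le1\ \text{ on }[0,1].$$

These bounds correspond to [1, Assumption 4], imposed on the whole interval that contains the spectrum of $L$. With a mixing matrix $W=I-cL\ge0$, all ten versions in [1, Table II] have degree at most two. In lower bounds we charge $R$ rounds per iteration.

Our complexity bounds use $D=I$, $B^2=C$ and $\gamma=1$. Starting from $y^0=0$, the agents then store $C\lambda^k+By^k$, whose increment is $C(2\lambda^{k+1}-\lambda^k+\tau s^{k+1})$. An iteration thus takes $R$ rounds.

## IV. Convergence Analysis

### A. General Coupling Functions

**Assumption 3.** $\operatorname{Null}(B)=\operatorname{Span}(\mathbf 1)$, $C\mathbf 1=0$, and $\gamma B^2\le C\le\frac1{16}I$.

Define

$$\nu=\frac{\beta\sigma^2}\mu,\qquad \chi=\frac1{\underline\eta(\gamma B^2)},\qquad T=\frac1{\alpha\mu}+\frac\kappa\nu+\frac\chi\tau .$$

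In this subsection $D=I$, Assumption 3 holds, and

$$\theta=1,\qquad \alpha l\le\tfrac18,\qquad \alpha\beta\sigma^2\le\tfrac1{16},\qquad \tau\le\min\{1,\tfrac1{32\nu}\}.\tag{3}$$

All the theorems of [1] require $\nu\le1$, whereas (3) allows any $\nu>0$.

We first rescale. Replace $x$ by $\sqrt{\beta/\alpha}\,x$, $y$ by $y/\sqrt\gamma$, and $B$ by $\sqrt\gamma B$. Replace $f$ by $\beta f(\sqrt{\alpha/\beta}\,\cdot)$, and likewise $g$ and $F$. We use these scaled quantities in Lemmas 3–5, in the proof of Theorem 1 and in the appendices. With $K=\sqrt{\alpha\beta}\mathbf A$, iteration (2) becomes

$$\begin{aligned}
x^{k+1}&=x^k-\nabla f(x^k)-\xi^{k+1}-K^\top\lambda^k,&&\xi^{k+1}\in\partial g(x^{k+1}),\\
\lambda^{k+1}+s^{k+1}&=(I-C)\lambda^k-By^k+K(2x^{k+1}-x^k),&&s^{k+1}\in\partial\psi(\lambda^{k+1}),\\
y^{k+1}&=y^k+B(\lambda^{k+1}+\tau s^{k+1}).
\end{aligned}\tag{4}$$

Now $f$ is $\frac18$-smooth and $m$-strongly convex, where $m=\alpha\mu\le\frac18$. Furthermore,

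$$\|K\|^2\le m\nu\le\tfrac1{16},\qquad \tau\|K\|^2\le\tfrac m{32},\qquad \tfrac1\chi(I-J)\le B^2\le C\le\tfrac1{16}I.\tag{5}$$

Define

$$S(u,w,r)=\|u\|^2+\|w\|^2+\|r\|^2,\qquad E=S-\tfrac12\|w\|_C^2-2\langle w,Ku\rangle .$$

By (5), $\frac23S\le E\le\frac54S$.

**Lemma 3.** Let $(u,w,r)$ be the difference between two states $(x,\lambda,y)$, and let $(u^+,w^+,r^+)$ be their difference after one step of (4). Then

$$E(u^+,w^+,r^+)\le E(u,w,r)-\tfrac m2\|u\|^2-\tfrac\tau4\|Br\|^2 .$$

*Proof.* See Appendix A.

We apply this lemma to consecutive iterates. Put

$$u^k=x^{k+1}-x^k,\qquad w^k=\lambda^{k+1}-\lambda^k,\qquad r^k=y^{k+1}-y^k,$$

and let $S^k$ and $E^k$ be the corresponding values of $S$ and $E$. Lemma 3 controls the sums of $\|u^k\|^2$ and $\|r^k\|^2$, but not the sum of $\|w^k\|^2$. For the latter we use the augmented Lagrangian

$$\mathcal L(x,\lambda,y)=F(x)+\langle\lambda,Kx-By\rangle-\psi(\lambda)-\tfrac12\|\lambda\|_C^2 .$$

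Its value $\mathcal L^k$ at the $k$th iterate is finite for $k\ge1$. It must increase whenever $\lambda$ moves much more than $x$ and $y$.

**Lemma 4.** For $k\ge1$,

$$\mathcal L^{k+1}-\mathcal L^k\ge\tfrac{13}{16}\|w^k\|^2-\tfrac18\|w^{k-1}\|^2-\tfrac34\|u^k\|^2-\tfrac12\|u^{k-1}\|^2-\chi\|Br^k\|^2 .$$

*Proof.* See Appendix B.

The next lemma limits the total increase. The key point is that its second bound contains $T$ only to the first power.

**Lemma 5.** Let $\mathcal L^*=-\beta\min Q$. For $k\ge0$,

$$\|x^{k+1}-x^*\|^2+\operatorname{dist}^2(\lambda^{k+1},\mathbf 1\otimes\Lambda^*)\le80T^2S^k,\qquad |\mathcal L^{k+1}-\mathcal L^*|\le24TS^k .$$

*Proof.* See Appendix C.

In the original variables, write $z=(x,\lambda,y)$ and $\|z\|^2=\frac\beta\alpha\|x\|^2+\|\lambda\|^2+\frac1\gamma\|y\|^2$.

**Theorem 1.** Let $D=I$, and suppose that Assumptions 1–3 and (3) hold. From any initial point, (2) converges to a point $z^\infty=(x^*,\mathbf 1\otimes\bar\lambda^*,y^\infty)$ with $\bar\lambda^*\in\Lambda^*$, and

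$$\|z^k-z^\infty\|\le2400\,T\,2^{-k/(600T)}\,\|z^1-z^0\| .$$

*Proof.* Fix $j\ge0$. By Lemma 3, $E^k$ is nonincreasing and

$$\sum_{k\ge j}\big(\|u^k\|^2+\chi\|Br^k\|^2\big)\le\max\Big\{\frac2m,\frac{4\chi}\tau\Big\}E^j\le4TE^j.\tag{6}$$

Summing Lemma 4 over $k=j+1,\dots,N$ and using (6) gives

$$\tfrac{11}{16}\sum_{k=j}^N\|w^k\|^2\le\mathcal L^{N+1}-\mathcal L^{j+1}+\tfrac{13}{16}\|w^j\|^2+5TE^j .$$

By Lemma 5, $\mathcal L^{N+1}-\mathcal L^{j+1}\le24T(S^N+S^j)\le72TE^j$. Also $\frac{13}{16}\|w^j\|^2\le TE^j$, since $T\ge8$. Hence $\sum_{k\ge j}\|w^k\|^2\le114TE^j$.

Because $r^k$ lies in the range of $B$, we have $\|r^k\|^2\le\chi\|Br^k\|^2$. Adding (6) gives $\sum_{k\ge j}S^k\le118TE^j$, and therefore

$$\sum_{k\ge j}E^k\le150\,TE^j .$$

By monotonicity, $(N+1)E^{j+N}\le150TE^j$ for every $N$. So $E^k$ is at least halved every $\lfloor300T\rfloor$ steps, which yields $S^k\le4\cdot2^{-k/(300T)}S^0$.

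Now sum $\|z^{i+1}-z^i\|=\sqrt{S^i}$ over $i\ge k$, and use $1-2^{-t}\ge t/2$ for $t\in[0,1]$. This proves convergence and the stated bound. Lemma 5 identifies the limit. ∎

**Remark 3.** The proofs use $\mathbf A$ only through the bound $\|\mathbf A\|\le\sigma$ and the product $J\mathbf A$. Theorem 1 therefore remains true if $\mathbf A$ is replaced in (2) by any $\tilde{\mathbf A}$ with $\|\tilde{\mathbf A}\|\le\sigma$ and $J\tilde{\mathbf A}=J\mathbf A$.

**Corollary 1.** Take $\tau=\gamma=\theta=1$, $D=I$, $B^2=C=L/16$, $\alpha=1/(8l)$ and $\nu=1/32$. Then the unmodified NPGA has $T=8\kappa_f+32\kappa+16\kappa_W$.

**Remark 4.** This sum does not follow from [1, Thms. 1 and 2]. The contraction factor $\delta$ there satisfies $1-\delta\le\underline\eta(\alpha\beta\mathbf A\mathbf A^\top+C/2)$, where the matrix is positive definite and $\alpha\beta\sigma^2\le1/\kappa_f$. Testing with consensus vectors gives $1-\delta\le1/(\kappa_f\kappa_A)$.

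Next take a path graph and $C\le L$. Let $L\varphi=\varphi/\kappa_W$ with $\|\varphi\|^2=n$, so that $|\varphi_i|\le\sqrt2$. Put $A_i=(-\varepsilon\varphi_i,1)^\top$ with $0<\varepsilon\le1$. Then $AA^\top=n\operatorname{diag}(\varepsilon^2,1)$ and $\varepsilon^{-2}\le\kappa_A\le3\varepsilon^{-2}$. The vector with blocks $\lambda_i=(1,\varepsilon\varphi_i)^\top$ satisfies $\mathbf A^\top\lambda=0$, and testing with it gives $1-\delta\le3/(2\kappa_A\kappa_W)$. Corollary 1 shows that this product overstates the true cost.

### B. Equality Constraints

For equality constraints, a change of variables turns an ATC version into a CTA version.

**Theorem 2.** Let $h$ be the indicator of a point $b$. Suppose that $0<D\le I$, $D\mathbf 1=\mathbf 1$ and $DB=BD$, and that Assumption 3 holds with $C$ replaced by

$$\tilde C=I-D^{1/2}(I-C)D^{1/2}.$$

If $\theta=1$, $\alpha l\le\frac18$ and $\alpha\beta\sigma^2\le\frac1{16}$, then the unmodified NPGA converges to a solution with error $O(2^{-k/(600T)})$, where

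$$T=\frac1{\alpha\mu}+\frac\kappa\nu+\chi\max\{1,32\nu\}.$$

*Proof.* Put $\tilde\lambda=D^{-1/2}\lambda$, $\tilde v=D^{1/2}v$, $\tilde y=D^{1/2}y$ and $\tilde{\mathbf A}=D^{1/2}\mathbf A$. Then $\mathbf A^\top\lambda=\tilde{\mathbf A}^\top\tilde\lambda$, and

$$\tilde v^{k+1}=(I-\tilde C)\tilde\lambda^k-B\tilde y^k+\beta\tilde{\mathbf A}(2x^{k+1}-x^k),$$

$$\tilde\lambda^{k+1}=\tilde v^{k+1}-\tfrac\beta n\mathbf 1\otimes b,\qquad \tilde y^{k+1}=\tilde y^k+\gamma B\tilde v^{k+1}.$$

This is (2) with matrices $(B,\tilde C,I)$ and coupling $\tilde{\mathbf A}$. By Remark 2 we may analyze it with $\tau=\min\{1,1/(32\nu)\}$. Theorem 1 and Remark 3 now apply. ∎

With $W=I-L/32$ and $\gamma\le1$, the theorem covers every version in [1, Table II], provided that the tunable constant there is small enough.

### C. Choice of the Parameters

For an integer $R\ge1$, let $\chi_R=\max\{1,\kappa_W/R^2\}$. Following Scaman et al. [19], we build the network matrices from the Chebyshev polynomial $\mathsf T_R$. With $t_0=1/\kappa_W$, put

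$$P(t)=\frac{\mathsf T_R(1+2t_0)-\mathsf T_R(1+2t_0-2t)}{\mathsf T_R(1+2t_0)+1}.$$

Choose $D=I$, $B^2=C=P(L)/16$, $\gamma=\theta=1$, and

$$\nu=\sqrt{\kappa/\chi},\qquad \alpha=\min\Big\{\frac1{8l},\frac1{16\mu\nu}\Big\},\qquad \tau=\min\Big\{1,\frac1{32\nu}\Big\}.\tag{7}$$

For $R=1$ these are the matrices of NPGA-EXTRA with a lazy mixing matrix.

**Corollary 2.** Under Assumptions 1 and 2, the following hold.

(i) The version above needs $O(\kappa_f+\chi_R+\sqrt{\kappa\chi_R})$ iterations.

(ii) If $\kappa\ge\kappa_f$ and $R=\lceil\sqrt{\kappa_W/\kappa}\rceil$, it needs $O(\kappa_f+\sqrt{\kappa\kappa_W})$ rounds.

(iii) If each agent can evaluate the proximal operators of $f_i+g_i$, then $O(\sqrt\kappa)$ iterations and $O(\sqrt{\kappa\kappa_W})$ rounds suffice.

*Proof.* We have $P(0)=0$ and $0\le P\le1$ on $[0,1]$. Since $\mathsf T_R(1+2t_0)\ge1+2R^2t_0$, we also have

$$P\ge\frac{R^2t_0}{1+R^2t_0}\ge\frac1{2\chi_R}\quad\text{on }[t_0,1].$$

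Thus Assumption 3 holds and $16\le\chi\le32\chi_R$. The choice (7) satisfies (3) and gives $T\le8\kappa_f+\chi+34\sqrt{\kappa\chi}$. This proves (i).

In (ii), we have $\chi_R\le\kappa$, $R\sqrt{\chi_R}\le2\sqrt{\kappa_W}$ and $R\kappa_f\le\kappa_f+\sqrt{\kappa\kappa_W}$. Multiplying the bound in (i) by $R$ gives the claim.

For (iii), move $f_i-\frac\mu2\|\cdot\|^2$ from $f_i$ into $g_i$. This leaves $Q$ and $\kappa$ unchanged and replaces $\kappa_f$ by $1$. Apply (i) with $R=\lceil\sqrt{\kappa_W}\rceil$. ∎

**Remark 5.** Let $\kappa=\kappa_f\kappa_A$. The bound in (ii) matches the lower bound of [3, Thm. 2] when $\kappa_f\le\kappa_A\kappa_W$. If also $\kappa_W\le\kappa_f\kappa_A$, one round per iteration already suffices. The bound in (iii) has this order for all parameter values. These statements concern communication: on its problem class, the method of [3] uses fewer gradients than NPGA.

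## V. A Lower Bound for All Versions

Let the graph consist of three paths of equal length, each attached by one end to a central vertex. Deleting the row and column of the center from $L$ leaves three identical blocks. Let $\varphi_0$ be an eigenvector for the smallest eigenvalue of such a block. Define $\varphi$ to be $\varphi_0$ on the first path, $-\varphi_0$ on the second, and zero on the set $Z$ of remaining vertices.

Then $\varphi$ is an eigenvector of $L$. By Cauchy interlacing, its eigenvalue is $1/\kappa_W$. Also $|Z|\ge n/3$, and $\kappa_W\to\infty$ as the paths grow.

Given $l\ge\mu>0$, $\sigma>0$ and $\kappa_A\ge3$, let $g_i=0$, let $h$ be the indicator of $0\in\mathbb R^3$, and put

$$f_i(x_i)=\tfrac12x_i^\top\operatorname{diag}(l,\mu,\mu,\mu,l)\,x_i,\qquad
A_i=\sigma\big[\operatorname{diag}(\kappa_A^{-1/2},\,1,\,1_{\{i\in Z\}}),\ 0_{3\times2}\big].\tag{8}$$

The matrix $A$ has full row rank, and the condition numbers are $\kappa_f$ and $\kappa_A$. Iteration (2) is linear here and does not depend on $\tau$. Let $\rho$ be its spectral radius on the states $(x,\lambda,y)$ with $y$ in the range of $B$. This is the asymptotic rate of the whole state from the worst initial point.

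**Theorem 3.** Consider any version of degree $R$ on the instance (8), with any $\alpha,\beta>0$ and $\theta\ge0$. All of these choices may depend on the instance. If $\rho<1$, then

$$\frac1{1-\rho}\ \ge\ \frac1{12}\Big(\kappa_f+\chi_R+\sqrt{\kappa_f\kappa_A\chi_R}\Big).$$

*Proof.* Write $N=1/(1-\rho)$ and $\kappa=\kappa_f\kappa_A$. If $\Pi$ is the characteristic polynomial on an invariant subspace, with roots $z_j$, then

$$\frac{\Pi'(1)}{\Pi(1)}=\sum_j\frac1{1-z_j}\le N\deg\Pi.\tag{9}$$

*Uncoupled coordinates.* The last two coordinates of $x_i$ give the eigenvalues $1-\alpha\mu$ and $1-\alpha l$. Hence $\alpha l<2$ and

$$N\ge\frac1{\alpha\mu}\ge\frac{\kappa_f}2.\tag{10}$$

*Consensus modes.* In each of the first two coordinates, all agents have the same curvature $H$ and the same coupling coefficient $a$. On consensus vectors with $y=0$, the characteristic polynomial is

$$\Pi_0(z)=(z-1)(z-1+\alpha H)+\alpha\beta a^2\big((1+\theta)z-\theta\big).$$

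Thus $\Pi_0(1)=\alpha\beta a^2$ and $\Pi_0'(1)\ge\alpha H$. In the first coordinate, (9) gives

$$N\ge\frac\kappa{2\nu}.\tag{11}$$

In the second, $\alpha\mu\nu=\Pi_0(1)\le4$, because both roots lie in the unit disk. By (10), $N\ge\nu/4$.

*Slow network modes.* We claim that

$$N\ge\frac{\chi_R}4,\qquad N\ge\frac{\nu\chi_R}{16}.\tag{12}$$

For $\chi_R<4$ this follows from $N\ge\max\{1,\nu/4\}$. Suppose that $\chi_R\ge4$, and put $\varepsilon=2/\chi_R\le\frac12$. Let $q$, $c$, $d$ be the values of $\gamma P_B$, $P_C$, $P_D$ at $1/\kappa_W$. By Markov's inequality [20], a polynomial of degree at most $R$ that is bounded by $1$ on $[0,1]$ has derivative bounded by $2R^2$ there. Therefore

$$0<q\le\varepsilon,\qquad 0\le c\le\varepsilon,\qquad 1-\varepsilon\le d\le1 .$$

In the third coordinate, $\mathbf A^\top$ annihilates $\varphi$. So the states with $x=0$ and with $\lambda$, $y$ along $\varphi$ form an invariant plane. In the variables $(\lambda,By)$, the iteration matrix on this plane is

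$$\begin{pmatrix}d(1-c)&-d\\ q(1-c)&1-q\end{pmatrix}.$$

Its determinant is $d(1-c)\ge(1-\varepsilon)^2$. Hence $\rho\ge1-\varepsilon$ and $N\ge\chi_R/2$.

In the second coordinate, the states with $x$, $\lambda$, $y$ along $\varphi$ form an invariant subspace with characteristic polynomial

$$\Pi(z)=z(z-1+q)(z-1+\alpha\mu)-d(z-1)\Big[(1-c)(z-1+\alpha\mu)-\alpha\mu\nu\big((1+\theta)z-\theta\big)\Big].$$

By (9),

$$3N\ge\frac{\Pi'(1)}{\Pi(1)}=1+\frac1{\alpha\mu}+\frac{1-d(1-c)}q+\frac{d\nu}q\ge\frac{\nu\chi_R}4 .$$

This proves (12).

Finally, (11) and (12) give $N^2\ge\kappa\chi_R/32$. We thus have $\kappa_f\le2N$, $\chi_R\le4N$ and $\sqrt{\kappa\chi_R}\le6N$. Adding these inequalities completes the proof. ∎

**Remark 6.** Theorem 3 matches Corollary 2(i) for every $R$. Since $R^2\chi_R\ge\kappa_W$, it also gives

$$\frac R{1-\rho}\ge\frac1{12}\big(\kappa_f+\sqrt{\kappa_f\kappa_A\kappa_W}\big),$$

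which matches Corollary 2(ii). The lower bound allows ATC versions, while the upper bound uses $D=I$. This answers the second question in the worst case. ATC may still help on particular instances, since $\|D^{1/2}\mathbf A\|$ can be smaller than $\|\mathbf A\|$.

## VI. Conclusion

We have determined, up to absolute constants, the best rate of NPGA for each degree of its network matrices. Over a wide range of condition numbers, extrapolation and a large dual step-size already make it communication-optimal, and ATC does not improve its worst-case order.

Three limitations remain. For general $h$, the square-root rates use the parameter $\tau$; with $\tau=1$ we have proved only the additive bound of Corollary 1. The lower bound concerns constant parameters and the polynomial matrices of Definition 1. Finally, the constants are large and have not been optimized, and we report no numerical experiments.

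## Appendix A: Proof of Lemma 3

Put $\dot u=u^+-u$, $\dot w=w^+-w$ and $\hat u=u+2\dot u$. Let $e$ be the difference between the two new values of $s$. By (4) and the monotonicity of $\partial\psi$,

$$e+Br=K\hat u-Cw-\dot w,\qquad r^+=r+B(w^++\tau e),\qquad \langle w^+,e\rangle\ge0 .$$

Expand $\|r^+\|^2$ and use $\|w^+\|^2-\|w\|^2=2\langle w^+,\dot w\rangle-\|\dot w\|^2$. The terms $\langle w^+,Br\rangle$ cancel, so

$$\begin{aligned}\|w^+\|^2+\|r^+\|^2-\|w\|^2-\|r\|^2\le{}&2\langle w^+,K\hat u\rangle-2\langle w^+,Cw\rangle-\|\dot w\|^2\\&+2\tau\langle Br,e\rangle+\|B(w^++\tau e)\|^2.\end{aligned}\tag{13}$$

By (5) and $\tau\le1$,

$$-2\langle w^+,Cw\rangle\le\tfrac1{16}\|\dot w\|^2-\|w^+\|_C^2-\|w\|_C^2,\qquad
\|B(w^++\tau e)\|^2\le\tfrac32\|w^+\|_C^2+\tfrac{3\tau}{16}\|e\|^2 .$$

The inequality $\frac38\|Br-e\|^2\ge0$ can be written as

$$2\langle Br,e\rangle\le\tfrac58\|Br+e\|^2-\tfrac14\|Br\|^2-\tfrac14\|e\|^2 .$$

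By Young's inequality and (5),

$$\tfrac{5\tau}8\|Br+e\|^2\le\tfrac34\|\dot w\|^2+\tfrac{15\tau}2\big(\|K\hat u\|^2+\|Cw\|^2\big)\le\tfrac34\|\dot w\|^2+\tfrac m4\|\hat u\|^2+\tfrac12\|w\|_C^2 .$$

Hence the right side of (13) is at most

$$2\langle w^+,K\hat u\rangle+\tfrac12\|w^+\|_C^2-\tfrac12\|w\|_C^2-\tfrac3{16}\|\dot w\|^2+\tfrac m4\|\hat u\|^2-\tfrac\tau4\|Br\|^2.\tag{14}$$

Let $\Delta$ be the difference between the gradients of $f$ at the two old states. Lemma 1 gives $8\|\Delta\|^2\le\langle u,\Delta\rangle$, so

$$-2\langle u^+,\Delta\rangle\le-2\langle u,\Delta\rangle+8\|\Delta\|^2+\tfrac18\|\dot u\|^2\le-m\|u\|^2+\tfrac18\|\dot u\|^2 .$$

The first line of (4) and the monotonicity of $\partial g$ now yield

$$\|u^+\|^2-\|u\|^2=2\langle u^+,\dot u\rangle-\|\dot u\|^2\le-m\|u\|^2-\tfrac78\|\dot u\|^2-2\langle w,Ku^+\rangle.\tag{15}$$

The coupling terms satisfy

$$\langle w^+,K\hat u\rangle-\langle w,Ku^+\rangle=\langle w^+,Ku^+\rangle-\langle w,Ku\rangle+\langle\dot w,K\dot u\rangle .$$

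Finally,

$$2\langle\dot w,K\dot u\rangle\le\tfrac3{16}\|\dot w\|^2+\tfrac13\|\dot u\|^2,\qquad \tfrac m4\|\hat u\|^2\le\tfrac m2\|u\|^2+\tfrac14\|\dot u\|^2 .$$

Adding (14) and (15), and noting that $\frac13+\frac14<\frac78$, proves the lemma. ∎

## Appendix B: Proof of Lemma 4

For $k\ge1$, define

$$G_x^k=\nabla f(x^k)+\xi^k+K^\top\lambda^k,\qquad G_\lambda^k=Kx^k-By^k-s^k-C\lambda^k .$$

At the $k$th iterate, $G_x^k$ is a subgradient of $\mathcal L$ in $x$, and $G_\lambda^k$ is a supergradient in $\lambda$. By (4), for $k\ge0$,

$$G_x^{k+1}=-u^k+\nabla f(x^{k+1})-\nabla f(x^k)+K^\top w^k,\qquad G_\lambda^{k+1}=(I-C)w^k-Ku^k-Br^k .$$

Lemma 1 and (5) therefore give

$$\|G_x^{k+1}\|\le\|u^k\|+\tfrac14\|w^k\|,\qquad \|G_\lambda^{k+1}\|\le\|w^k\|+\tfrac14\|u^k\|+\tfrac14\|r^k\|.\tag{16}$$

We change $x$, $\lambda$ and $y$ in turn. By convexity in $x$,

$$\mathcal L(x^{k+1},\lambda^k,y^k)-\mathcal L^k\ge\langle G_x^k,u^k\rangle\ge-\|u^k\|\big(\|u^{k-1}\|+\tfrac14\|w^{k-1}\|\big).$$

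The vector $G_\lambda^{k+1}+Br^k=(I-C)w^k-Ku^k$ is a supergradient in $\lambda$ at $(x^{k+1},\lambda^{k+1},y^k)$. By concavity,

$$\mathcal L(x^{k+1},\lambda^{k+1},y^k)-\mathcal L(x^{k+1},\lambda^k,y^k)\ge\tfrac{15}{16}\|w^k\|^2-\tfrac14\|u^k\|\|w^k\| .$$

Since $Br^k=B^2(\lambda^{k+1}+\tau s^{k+1})$, Lemma 2 gives $\|\lambda_\perp^{k+1}\|\le\chi\|Br^k\|$. Thus

$$\mathcal L^{k+1}-\mathcal L(x^{k+1},\lambda^{k+1},y^k)=-\langle\lambda_\perp^{k+1},Br^k\rangle\ge-\chi\|Br^k\|^2 .$$

Add the three inequalities and apply $ab\le(a^2+b^2)/2$ to each product of norms. ∎

## Appendix C: Proof of Lemma 5

We drop the superscript $k+1$ and put $\varrho^2=\frac98S^k$. By (16), the norms of $G_x$, $G_\lambda$ and $r^k=B(\lambda+\tau s)$ are at most $\varrho$. Lemma 2 then gives

$$\|\lambda_\perp\|^2\le\chi\varrho^2,\qquad \langle\lambda_\perp,s_\perp\rangle\le\frac{\chi\varrho^2}{4\tau}\le\frac{T\varrho^2}4.\tag{17}$$

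Let $\zeta=G_x-K^\top\lambda_\perp$. Since $\|K\|^2\le m\nu$ and $\nu\le1/\tau$,

$$\frac{\|\zeta\|^2}m\le2\Big(\frac1m+\nu\chi\Big)\varrho^2\le2T\varrho^2.\tag{18}$$

Let $\lambda^*$ be the projection of $\lambda$ onto $\mathbf 1\otimes\Lambda^*$, which is also the projection of $J\lambda$. Put

$$\omega=G_x-K^\top\lambda,\qquad \omega^*=-K^\top\lambda^*,\qquad s^*=JKx^*.$$

Then $\omega\in\partial F(x)$. By (1), $\omega^*\in\partial F(x^*)$ and $s^*\in\partial\psi(\lambda^*)$. Write $\tilde x=x-x^*$ and $\tilde\lambda=\lambda-\lambda^*$, and define

$$\Gamma_1=\langle\omega-\omega^*,\tilde x\rangle\ge m\|\tilde x\|^2,\qquad \Gamma_2=\langle s-s^*,\tilde\lambda\rangle\ge0,\qquad \Gamma=\Gamma_1+\Gamma_2 .$$

*Step 1: the mean multiplier.* We have $-K^\top J\lambda=\omega-\zeta$. In the scaled variables, Assumption 2 therefore reads

$$\frac\nu{2\kappa}\|J\tilde\lambda\|^2\le F^*(\omega-\zeta)-F^*(\omega^*)+\psi(J\lambda)-\psi(\lambda^*).$$

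By the smoothness and convexity of $F^*$, and by Lemma 2,

$$F^*(\omega-\zeta)-F^*(\omega^*)\le\langle x,\omega-\zeta-\omega^*\rangle+\frac{\|\zeta\|^2}{2m},\qquad \psi(J\lambda)-\psi(\lambda^*)\le\langle s,\tilde\lambda\rangle .$$

Moreover, $\langle x^*,\omega-\zeta-\omega^*\rangle=-\langle Kx^*,J\tilde\lambda\rangle=-\langle s^*,\tilde\lambda\rangle$. Combining these relations gives

$$\frac\nu{2\kappa}\|J\tilde\lambda\|^2\le\Gamma-\langle\tilde x,\zeta\rangle+\frac{\|\zeta\|^2}{2m}\le2\Gamma+\frac{\|\zeta\|^2}m .$$

By (18) and $\kappa/\nu\le T$,

$$\|J\tilde\lambda\|^2\le4T(\Gamma+T\varrho^2).\tag{19}$$

*Step 2: a bound on $\Gamma$.* Since $JB=JC=0$, we have $J(s-s^*)=J(K\tilde x-G_\lambda)$. Splitting $\Gamma_2$ into its consensus and disagreement parts gives

$$\Gamma=\langle\zeta,\tilde x\rangle-\langle G_\lambda,J\tilde\lambda\rangle+\langle\lambda_\perp,s_\perp\rangle .$$

By (18) and (19), respectively,

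$$\langle\zeta,\tilde x\rangle\le\frac\Gamma4+2T\varrho^2,\qquad
\varrho\|J\tilde\lambda\|\le\frac{\|J\tilde\lambda\|^2}{16T}+4T\varrho^2\le\frac\Gamma4+\frac{17}4T\varrho^2 .$$

With (17), these imply $\Gamma\le13T\varrho^2$. Hence $\|\tilde x\|^2\le13T^2\varrho^2$. By (17) and (19), also $\|\tilde\lambda\|^2\le57T^2\varrho^2$. This proves the first claim.

*Step 3: the Lagrangian.* By (1), $\mathcal L^*=F(x^*)+\langle\lambda^*,Kx^*\rangle-\psi(\lambda^*)$. Substitute $Kx-By=G_\lambda+s+C\lambda$ into $\mathcal L$, and use $\langle\lambda^*,G_\lambda+s\rangle=\langle\lambda^*,Kx\rangle$. This gives

$$\mathcal L-\mathcal L^*=\big[F(x)-F(x^*)-\langle\omega^*,\tilde x\rangle\big]+\big[\psi(\lambda^*)-\psi(\lambda)+\langle s,\tilde\lambda\rangle\big]+\langle\tilde\lambda,G_\lambda\rangle+\tfrac12\|\lambda\|_C^2 .$$

By convexity, the two brackets lie in $[0,\Gamma_1]$ and $[0,\Gamma_2]$, respectively. Therefore

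$$|\mathcal L-\mathcal L^*|\le\big(13+8+\tfrac1{32}\big)T\varrho^2\le24\,TS^k .\qquad∎$$
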